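\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cK}{\mathcal K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cN}{\mathcal N}
\newcommand{\bw}{\bar w}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\title{Straight-Through Estimators Learn\\ Orthogonal Committee Machines in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

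\begin{document}
\maketitle

\begin{abstract}
We ask whether the straight-through estimator (STE) can learn the hidden units of a fully connected two-layer network with binary activations. We first show that, for rotation-invariant inputs and the square loss, weight-normalized STE is exactly stochastic gradient descent on a differentiable latent loss. This holds for every width, all labels, and every bounded continuous surrogate derivative. For a wide, smooth, bell-shaped surrogate, the latent loss is close to a third-order tensor decomposition objective, and we analyze its second-order stationary points under weight decay. Our main theorem concerns Gaussian inputs and a teacher with any number $k\le d$ of orthonormal threshold units and unknown output weights. Samplewise STE with gradient noise and weight decay, started at random and training both layers with one step size, reaches excess risk $\varepsilon$ for the deployed binary network. The width, sample size and running time are polynomial in $d$, $1/\varepsilon$ and the inverse of the smallest teacher weight. For every linearly independent teacher, the same algorithm recovers the span of the hidden units. Kernel methods need superpolynomially many samples for this problem, and the expected updates of the identity and ReLU STEs cannot identify the teacher.
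\end{abstract}

\section{Introduction}
Networks with one-bit activations are cheap to store and evaluate, but their loss is locally constant in the hidden weights. They are trained with the straight-through estimator (STE) \cite{bengio2013}, which evaluates the binary network in the forward pass and differentiates a surrogate activation in the backward pass. This rule underlies both binarized networks \cite{courbariaux2016} and spiking networks \cite{neftci2019}.

The purpose of STE is to train hidden layers. Existing finite-sample guarantees, however, do not describe the learning of several distinct hidden units. Some concern a single unknown filter in a known convolutional architecture \cite{jeong2026}, following the population analysis in \cite{yin2019}. Others concern wide networks whose features stay near their initial values \cite{eamaz2026a,eamaz2026b,eilers2024}.

Our starting point is the work of Ying \cite{ying2026}, who represents identity-STE training of a two-layer binary-activation network as subgradient descent on a latent loss and derives generalization bounds from this representation. In that model the first-layer matrix has rank one throughout training, and the classifier is a perceptron. Two questions remain. Does STE have a latent loss when the neurons do not collapse? Can STE learn a nonlinear threshold network from polynomially many examples?

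We answer the first question for all rotation-invariant inputs. We answer the second for the \emph{committee machine}
\[
f_\star(x)=\sum_{l=1}^k\alpha_l\sign(v_l^\top x),\qquad x\sim N(0,I_d),
\]
with orthonormal directions $v_1,\ldots,v_k$. The student is fully connected, and it knows neither $k$ nor the $\alpha_l$.

The proof has three steps. A reflection symmetry shows that the STE update is an unbiased gradient of an explicit latent loss. Early in training, the output layer then fits the third moment tensor of the teacher, and the decrease of the latent objective preserves this fit. Finally, we construct a random rescaling of the neurons that leaves the teacher's tensor unchanged. It lowers the weight-decay penalty unless every active neuron is aligned with a teacher unit. Among the points that fit the tensor, those that are not aligned are therefore unstable, and gradient noise leaves them. Our contributions are the following.
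\begin{enumerate}
\item We prove that the expected STE update is the gradient of $\E[(\frac12f_\theta-y)g_\theta]$, where $f_\theta$ is the binary network and $g_\theta$ is its surrogate (Theorem~\ref{thm:latent}). The identity is exact at every finite width and requires no teacher.

\item We analyze the approximate second-order stationary points of the regularized latent loss in a sublevel set (Theorem~\ref{thm:landscape}). For every linearly independent teacher, the active neurons lie near the teacher's span. For an orthonormal teacher, they lie near the teacher's directions.

\item We prove that STE learns every orthonormal committee machine, with up to $d$ hidden units, in polynomial time (Theorem~\ref{thm:main}). The guarantee is for the population risk of the binary network itself. The algorithm uses no spectral initialization, layerwise schedule, or preprocessing of the labels. Appendix~\ref{app:lower} shows that kernel methods and the population identity STE fail on the same problem.
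\end{enumerate}
To our knowledge, this is the first polynomial-time guarantee under which STE recovers several unknown, untied hidden units. Remark~\ref{rem:scope} states its limitations.

\subsection{Further Discussion of Related Work}
\paragraph{Coarse-gradient dynamics.}
Yin et al.\ \cite{yin2019} show that suitable surrogates give descent directions for a convolutional teacher with one filter. Jeong, Xin, and Yin \cite{jeong2026} recover a binary filter in this model from finitely many samples when the output layer is known. The patches in these teachers do not overlap, so they are orthonormal committee machines up to an additive constant. Our student is given neither the patch structure nor the weight sharing. Long, Yin, and Xin \cite{long2021} prove population convergence for structured classification problems. The idea of analyzing STE through a latent loss is taken from Ying \cite{ying2026}, although the loss constructed here is different and nonconvex.

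\paragraph{Kernel descriptions.}
Eilers, Memmesheimer, and Goedeke \cite{eilers2024} derive a tangent kernel for surrogate gradients. Eamaz \cite{eamaz2026a,eamaz2026b} proves loss laws and exact fitting for wide quantized networks. In these regimes the hidden weights move little. Our dynamics begin in such a regime and then leave it.

\paragraph{Teacher networks and tensor decomposition.}
Tensor methods learn two-layer teachers under nondegeneracy conditions \cite{janzamin2015,zhong2017}. Ge, Lee, and Ma \cite{ge2018} write the Gaussian risk as a sum of tensor objectives and design a new objective by changing the activation. The specialization of committee machines under gradient descent has long been studied in statistical physics \cite{saad1995,zhou2026}. Rigorous gradient-descent results with many teacher units cover absolute-value teachers \cite{li2020}, a modified flow for orthogonal tensors \cite{ge2021}, and activations whose first two Hermite coefficients vanish \cite{oko2024,ren2025}. The sign function has a large linear component, which initially pulls all neurons along one line. We keep this component in the analysis.

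\paragraph{Saddle points and weight decay.}
The instability of duplicated neurons goes back to Fukumizu and Amari \cite{fukumizu2000}; see also \cite{liu2019}. Lyu et al.\ \cite{lyu2024} show that small weight decay can produce a kernel phase followed by norm minimization. Escape from saddle points by noisy gradient methods is well known \cite{ge2015,jin2021,pemantle1990}. Lemma~\ref{lem:sgd} is a variant of those results, which we prove in the form needed here.

\section{Two-layer model and STE dynamics}
Let $d\ge2$. For $\theta=(a,w_1,\ldots,w_m)$ with $a\in\R^m$ and $w_j\in\R^d\setminus\{0\}$, write $\bw_j=w_j/\norm{w_j}$. The binary network and its surrogate are
\begin{equation}\label{eq:network}
f_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\sign(w_j^\top x),
\qquad
g_\theta(x)=\frac1{\sqrt m}\sum_{j=1}^ma_j\Phi(\bw_j^\top x),
\end{equation}
where $\Phi$ has a bounded continuous derivative $\phi$. For the square loss and an example $z=(x,y)$, the STE gradient is
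\begin{equation}\label{eq:ste}
G(\theta;z)=\big(f_\theta(x)-y\big)\nabla_\theta g_\theta(x).
\end{equation}
The error is thus computed by the binary network and propagated through the surrogate network. The $w_j$-component of \eqref{eq:ste} is the usual weight-normalized STE update. The $a_j$-component uses $\Phi(\bw_j^\top x)$ in place of the binary activation.

We start from $a=0$ and independent uniform unit vectors $w_j$. Given i.i.d.\ examples $z_t$ and independent standard Gaussian vectors $\xi_t$, the algorithm is
\begin{equation}\label{eq:update}
\theta_{t+1}=\theta_t-\eta\big(G(\theta_t;z_t)+\lambda\,(a_t,0)+\xi_t\big),\qquad t=0,\ldots,n-1,
\end{equation}
where $a_t$ is the output layer of $\theta_t$. The output is $\theta_{\hat t}$, with $\hat t$ independent and uniform on $\{0,\ldots,n-1\}$.

\begin{assumption}[Teacher]\label{ass:data}
The input is $x\sim N(0,I_d)$, the label satisfies $\E[y^4\mid x]\le1$, and
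\[
\E[y\mid x]=f_\star(x)=\sum_{l=1}^k\alpha_l\sign(v_l^\top x),
\]
where $v_1,\ldots,v_k$ are linearly independent unit vectors and $\alpha_l>0$.
\end{assumption}

Positivity is no restriction, since a sign can be absorbed into $v_l$. All sign patterns occur with positive probability, so $\sum_l\alpha_l\le1$. Let $1/\kappa$ be the smallest eigenvalue of the Gram matrix $(v_l^\top v_{l'})$. Then $\kappa\ge1$, with equality exactly for orthonormal teachers. We measure the size of the problem by
\[
Q=\frac{d\,\kappa}{\min_l\alpha_l}\ \ge2 .
\]

The surrogate enters through $K(\rho)=\E[\Phi(X)\sign(X')]$, where $X,X'$ are jointly Gaussian, standard, and have correlation $\rho$.

\begin{assumption}[Nearly parabolic surrogate]\label{ass:surrogate}
The function $\Phi$ is odd, $|\phi|\le M$ for some $M\ge1$, and
\[
K(\rho)=\Lambda\rho+\rho^3+H(\rho),\qquad\Lambda\ge0,
\]
where $H\in C^3[-1,1]$ and $|H|,|H'|,|H''|,|H'''|\le\tau\le1$.
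\end{assumption}

The unit coefficient of $\rho^3$ is a normalization. Multiplying $\Phi$ by a positive constant only rescales the step size, weight decay and noise level.

\begin{proposition}[Standard surrogates]\label{prop:surrogate}
Let $\phi_0$ be even, bounded, continuous and $C^4$ near zero, with $\phi_0(0)>0>\phi_0''(0)$. For all sufficiently large $s$, a positive multiple $\phi$ of $\phi_0(\cdot/s)$ satisfies Assumption~\ref{ass:surrogate} with $M=O(s^2)$ and $\tau=O(s^{-2})$. The constants depend only on $\phi_0$. For $\phi_0(r)=(1-r^2)_+$, one has $\tau=O(e^{-s^2/4})$.
\end{proposition}

\begin{proof}
Conditioning on $X$, differentiating in $\rho$, and integrating by parts gives
\begin{equation}\label{eq:Kprime}
K'(\rho)=\sqrt{2/\pi}\;\E\,\phi\big(\sqrt{1-\rho^2}\,Z\big),\qquad Z\sim N(0,1).
\end{equation}
Put $\psi(v)=\E\phi_0(\sqrt vZ)$. Split $\phi_0$ into a compactly supported $C^4$ function and a bounded function vanishing near zero. The heat equation for the first part and Gaussian tail bounds for the second show that $\psi\in C^2[0,1]$, with $\psi(0)=\phi_0(0)$ and $\psi'(0)=\phi_0''(0)/2=:-b<0$. Hence $\psi(v)=\psi(0)-bv+e(v)$, where $e^{(i)}(v)=O(v^{2-i})$ for $i=0,1,2$.

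Take $\phi=\sqrt{\pi/2}\,(3s^2/b)\,\phi_0(\cdot/s)$. Then $K(0)=0$ and
\[
K'(\rho)=3\Big(\frac{s^2\psi(0)}b-1\Big)+3\rho^2+\frac{3s^2}{b}\,e\Big(\frac{1-\rho^2}{s^2}\Big).
\]
The first term is nonnegative for large $s$, and the last has $C^2$ norm $O(s^{-2})$. For the clipped parabola, $e(v)=\E(vZ^2-1)_+$, and $e,e',e''$ are all $O(e^{-1/(3v)})$.
\end{proof}

The proposition covers the derivatives of the sigmoid, hyperbolic tangent, arctangent and error function. Equation \eqref{eq:Kprime} holds for every bounded continuous $\phi$. Under Assumption~\ref{ass:surrogate} it gives $|K|,|K'|\le M$ and $\Lambda\le M+1$.

\section{Exact latent loss}
The next theorem uses neither of the two assumptions.

\begin{theorem}[STE is an unbiased gradient]\label{thm:latent}
Suppose that the law of $x$ is invariant under orthogonal maps, $\Pr\{x=0\}=0$, and $\E[(1+|y|)(1+\norm x)]<\infty$. Then
\begin{equation}\label{eq:latent}
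L(\theta)=\E\Big[\Big(\tfrac12f_\theta(x)-y\Big)g_\theta(x)\Big]
\end{equation}
is continuously differentiable, and $\E_zG(\theta;z)=\nabla L(\theta)$ for every $\theta$.
\end{theorem}

\begin{proof}
Let $\Gamma(w,w')=\E[\Phi(\bw^\top x)\sign(w'^\top x)]$. A reflection exchanges $\bw$ and $\bw'$ and preserves the law of $x$. Therefore $\Gamma(w,w')=\Gamma(w',w)$. By dominated convergence,
\[
\nabla_1\Gamma(w,w')=\E\big[\sign(w'^\top x)\,\nabla_w\Phi(\bw^\top x)\big].
\]
This derivative is jointly continuous because hyperplanes have probability zero. By symmetry, $\Gamma$ is $C^1$.

Put $\mu_j=a_j/\sqrt m$, so that $\frac12\E[f_\theta g_\theta]=\frac12\sum_{i,j}\mu_i\mu_j\Gamma(w_j,w_i)$. Using the symmetry again,
\begin{align*}
\nabla_{w_j}\tfrac12\E[f_\theta g_\theta]&=\mu_j\sum_i\mu_i\nabla_1\Gamma(w_j,w_i)=\E[f_\theta\nabla_{w_j}g_\theta],\\
\partial_{a_j}\tfrac12\E[f_\theta g_\theta]&=m^{-1/2}\sum_i\mu_i\Gamma(w_j,w_i)=\E[f_\theta\,\partial_{a_j}g_\theta].
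\end{align*}
Subtracting $\nabla\E[yg_\theta]=\E[y\nabla g_\theta]$ completes the proof.
\end{proof}

\begin{remark}
The latent loss is neither the risk of $f_\theta$ nor the risk of $g_\theta$. If the output weights are frozen, as in \cite{ying2026}, the theorem says that ordinary weight-normalized STE on the first layer is stochastic gradient descent on $L$.
\end{remark}

From now on, Assumptions~\ref{ass:data} and~\ref{ass:surrogate} are in force. We identify a symmetric tensor $p$ of order three with the cubic form $p(w)=p[w,w,w]=\ip p{w^{\otimes3}}$. Such tensors carry the Frobenius norm, and matrices carry the operator norm. The trace $(\tr p)_i=\sum_jp_{ijj}$ satisfies $\norm{\tr p}\le\sqrt d\,\norm p$. With $\mu_j=a_j/\sqrt m$, define
\[
\nu=\sum_j\mu_j\delta_{\bw_j}-\sum_l\alpha_l\delta_{v_l},
\qquad
R=R(\theta)=\sum_l\alpha_lv_l^{\otimes3}-\sum_j\mu_j\bw_j^{\otimes3}.
\]

\begin{corollary}[Tensor form]\label{cor:tensor}
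The recursion \eqref{eq:update} is noisy stochastic gradient descent on
\begin{align}
J(\theta)&=\frac12\iint K(w^\top w')\,d\nu\,d\nu+\frac\lambda2\norm a^2\label{eq:J}\\
&=\frac12\norm R^2+\frac\Lambda2\norm{\tr R}^2+\frac12\iint H(w^\top w')\,d\nu\,d\nu+\frac\lambda2\norm a^2.\notag
\end{align}
The term containing $H$ has absolute value at most $\tau(\norm a^2+1)$. If $\tau\le\lambda/4$, then $J$ is $(\lambda/2)$-strongly convex in $a$, and
\begin{equation}\label{eq:coercive}
J(\theta)\ge\frac12\norm R^2+\frac\lambda4\norm a^2-\frac\lambda4 .
\end{equation}
\end{corollary}

\begin{proof}
The double integral in the first line of \eqref{eq:J}, with its factor $\frac12$, differs from $L$ by a constant. The second line follows from $\int w^{\otimes3}d\nu=-R$ and $\int w\,d\nu=-\tr R$. The total variation of $\nu$ is at most $\norm a+1$, which gives both inequalities. Finally, $\Lambda\rho+\rho^3$ is a positive semidefinite kernel, and the matrix $(H(\bw_i^\top\bw_j)/m)$ has norm at most $\tau$.
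\end{proof}

\section{Stable points of the latent objective}\label{sec:landscape}
In this section, $O_Q(b)$ denotes a quantity of norm at most $Q^Cb$ for an absolute constant $C$. We assume
\begin{equation}\label{eq:params}
\lambda\le Q^{-C_0},\qquad\tau\le\lambda^2,\qquad m\ge M/\lambda^2,
\end{equation}
where $C_0$ is a sufficiently large absolute constant.

\begin{definition}[Stable fit]\label{def:stable}
A point $\theta$ is a \emph{stable fit} if $\frac12\le\norm{w_j}\le2$ for all $j$ and
\[
J(\theta)\le\lambda d^6,\qquad\norm{\nabla J(\theta)}\le\frac{\lambda^2}m,\qquad\nabla^2J(\theta)\succeq-\frac{\lambda^2}mI.
\]
\end{definition}

Fix a stable fit. By \eqref{eq:coercive},
\begin{equation}\label{eq:sizes}
\norm a=O_Q(1),\qquad\norm R=O_Q(\sqrt\lambda).
\end{equation}
Let $\cK=\mathrm{Id}+\Lambda\tr^*\tr$. This operator on symmetric tensors is positive definite and commutes with orthogonal changes of variables. The force on each neuron is described by the cubic form $V=\cK R$, that is,
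\begin{equation}\label{eq:V}
V(w)=R[w,w,w]+(h^\top w)\norm w^2,\qquad h=\Lambda\tr R .
\end{equation}
The coefficient $\Lambda$ may be much larger than any power of $Q$, so our estimates have to be uniform in $\Lambda$. We repeatedly use the identity
\begin{equation}\label{eq:moment}
\sum_j\mu_j\,p(\bw_j)=\sum_l\alpha_l\,p(v_l)-\ip pR\qquad\text{for every cubic form }p.
\end{equation}

\begin{lemma}[Single-neuron conditions]\label{lem:neuron}
There are numbers $e_j\ge0$ with $\sum_je_j=O_Q(\lambda^2)$ such that, for every $j$,
\begin{align}
\big\lVert\mu_j\nabla V(\bw_j)-3\lambda a_j^2\bw_j\big\rVert&\le e_j,\label{eq:first}\\
\mu_j\nabla^2V(\bw_j)&\preceq3\lambda a_j^2\big(I+\bw_j\bw_j^\top\big)+e_jI.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Keep $\nu$ fixed and define the $0$-homogeneous function $U(w)=-\int K(\bw^\top w')\,d\nu(w')$. Then $\partial_{a_j}J=\lambda a_j-U(w_j)/\sqrt m$. If only $w_j$ is replaced by a variable $w$, the objective equals
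\[
-\mu_jU(w)-\mu_j^2K(\bw^\top\bw_j)+\text{constant},
\]
because the self-interaction of a neuron does not depend on its direction. At $w=w_j$, the second term has zero gradient and a Hessian of norm at most $4M\mu_j^2$. Definition~\ref{def:stable}, applied to the diagonal block of $\nabla^2J$, and homogeneity give
\begin{equation}\label{eq:Uconditions}
\begin{gathered}
|\mu_jU(\bw_j)-\lambda a_j^2|\le|a_j|\frac{\lambda^2}m,\qquad
\norm{\mu_j\nabla U(\bw_j)}\le\frac{2\lambda^2}m,\\
\mu_j\nabla^2U(\bw_j)\preceq\Big(\frac{4\lambda^2}m+16M\mu_j^2\Big)I.
\end{gathered}
\end{equation}

Let $\bar V(w)=V(w)/\norm w^3$. Then $\bar V-U=\int H(\bw^\top w')\,d\nu(w')$. On the unit sphere, this difference and its first two derivatives are $O_Q(\tau)$. At a unit vector $w$,
\[
\nabla V=3\bar Vw+\nabla\bar V,\qquad
\nabla^2V=3\bar V(I+ww^\top)+3\big(w\nabla\bar V^\top+\nabla\bar Vw^\top\big)+\nabla^2\bar V .
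\]
Substituting \eqref{eq:Uconditions} proves both claims with $e_j=O_Q(\lambda^2/m+M\mu_j^2+\tau|\mu_j|)$. Since $\sum_j\mu_j^2=\norm a^2/m$ and $\sum_j|\mu_j|\le\norm a$, the sum of the $e_j$ is $O_Q(\lambda^2)$ by \eqref{eq:params}.
\end{proof}

Let $\Pi$ be the orthogonal projection onto the span of $v_1,\ldots,v_k$, and let $\Pi^\perp=I-\Pi$. Choose an orthonormal basis $v_{k+1},\ldots,v_d$ of the complement and write $w=\sum_{i=1}^du_i(w)v_i$. Then
\begin{equation}\label{eq:coords}
\sum_{l\le k}u_l(w)^2\le\kappa\norm{\Pi w}^2 .
\end{equation}

The penalty is of order $\lambda$, and so is the bound on $\norm R^2$ in \eqref{eq:sizes}. To detect the effect of the penalty, we need part of $V$ to be much smaller than $\sqrt\lambda$.

\begin{lemma}[The force is small in teacher directions]\label{lem:force}
For all $l,l'\le k$, we have $V[v_l,v_{l'},\cdot]=O_Q(\lambda^{3/4})$.
\end{lemma}

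\begin{proof}
Fix $l\le k$ and a unit vector $\zeta$. Recall that $\nabla V(w)=3V[w,w,\cdot]$ and $\nabla^2V(w)=6V[w,\cdot,\cdot]$. Test \eqref{eq:first} against $u_l(\bw_j)\zeta$, sum over $j$, and apply \eqref{eq:moment} to $p(w)=u_l(w)V[w,w,\zeta]$. Next evaluate \eqref{eq:second} on $u_l(\bw_j)\zeta$, sum over $j$, and apply \eqref{eq:moment} to $p(w)=u_l(w)^2V[w,\zeta,\zeta]$. Both forms have norm at most $\kappa\norm V$ and vanish at $v_{l'}$ for $l'\ne l$. Dividing by $\alpha_l$ gives
\begin{equation}\label{eq:slices}
V[v_l,v_l,\zeta]=O_Q\big(\lambda+\sqrt\lambda\norm V\big),\qquad
V[v_l,\zeta,\zeta]\le O_Q\big(\lambda+\sqrt\lambda\norm V\big).
\end{equation}

By \eqref{eq:V},
\[
h+2(h^\top v_1)v_1=3V[v_1,v_1,\cdot]-3R[v_1,v_1,\cdot].
\]
The left side has norm at least $\norm h$. Hence $\norm V\le\norm R+\sqrt d\,\norm h=O_Q(\sqrt\lambda+\sqrt\lambda\norm V)$. For large $C_0$ the last term can be absorbed, so $\norm V=O_Q(\sqrt\lambda)$. Both bounds in \eqref{eq:slices} are therefore $O_Q(\lambda)$.

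It follows that $B=Q^C\lambda I-V[v_l,\cdot,\cdot]$ is positive semidefinite for a suitable absolute $C$, and $\norm B=O_Q(\sqrt\lambda)$. The first bound in \eqref{eq:slices}, with $l'$ in place of $l$, gives $v_{l'}^\top Bv_{l'}=O_Q(\lambda)$. Thus
\[
\norm{Bv_{l'}}^2\le\norm B\;v_{l'}^\top Bv_{l'}=O_Q(\lambda^{3/2}),
\]
which proves the lemma.
\end{proof}

\begin{theorem}[Stable fits are specialized]\label{thm:landscape}
Suppose \eqref{eq:params} holds. Every stable fit satisfies
\begin{align}
\sum_ja_j^2\norm{\Pi^\perp\bw_j}^2&=O_Q(\lambda^{1/4}),\label{eq:span}\\
\sum_ja_j^2\Big(1-\max_{l\le k}(v_l^\top\bw_j)^2\Big)&\le2(\kappa-1)\norm a^2+O_Q(\lambda^{1/4}).\label{eq:special}
\end{align}
\end{theorem}

\begin{proof}
Let $\partial_i$ be the derivative in the direction $v_i$, and define
\[
\cN=\sum_{i>k}u_i\partial_i,\qquad
\cA=\sum_{l\le k}\big(u_l^2\partial_l^2-2u_l\partial_l\big)-\cN .
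\]
We evaluate $\sum_j\mu_j(\cN V)(\bw_j)$ and $\sum_j\mu_j(\cA V)(\bw_j)$ in two ways.

\emph{Evaluation through moments.}
Consider a cubic monomial $\prod_iu_i^{b_i}$, and let $r=\sum_{i>k}b_i$. It is an eigenfunction of $\cN$ with eigenvalue $r$, and of $\cA$ with eigenvalue $\sum_{l\le k}b_l(b_l-3)-r$. In particular, both operators have norm $O_Q(1)$ on cubic forms. For $l\le k$, the only monomial that is nonzero at $v_l$ is $u_l^3$, and both of its eigenvalues are zero. Thus $\cN V$ and $\cA V$ vanish at every teacher direction.

Write $V=\sum_{r=0}^3V^{(r)}$, where $V^{(r)}$ has degree $r$ in $\Pi^\perp w$. Lemma~\ref{lem:force} and \eqref{eq:coords} give $\norm{V^{(0)}}+\norm{V^{(1)}}=O_Q(\lambda^{3/4})$. The eigenvalue formulas give
\[
\cN V^{(2)}=2V^{(2)},\quad\cN V^{(3)}=3V^{(3)},\quad
\cA V^{(2)}=-4V^{(2)},\quad\cA V^{(3)}=-3V^{(3)}.
\]
Let $R_+$ and $R_-$ be the even and odd parts of $R$ under the reflection $\Pi-\Pi^\perp$. Since $\cK$ commutes with this reflection,
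\[
E_+:=\ip{V^{(0)}+V^{(2)}}R=\ip{\cK R_+}{R_+}\ge0,\qquad
E_-:=\ip{V^{(1)}+V^{(3)}}R=\ip{\cK R_-}{R_-}\ge0 .
\]
Now \eqref{eq:moment} and $\norm R=O_Q(\sqrt\lambda)$ yield
\begin{align}
\sum_j\mu_j(\cN V)(\bw_j)&=-\ip{\cN V}R=-2E_+-3E_-+O_Q(\lambda^{5/4}),\label{eq:Nmoment}\\
\sum_j\mu_j(\cA V)(\bw_j)&=-\ip{\cA V}R=4E_++3E_-+O_Q(\lambda^{5/4}).\label{eq:Amoment}
\end{align}

\emph{Evaluation through the neurons.}
By \eqref{eq:first}, the left side of \eqref{eq:Nmoment} equals
\[
3\lambda\sum_ja_j^2\norm{\Pi^\perp\bw_j}^2+O_Q(\lambda^2).
\]
Since $E_\pm\ge0$, this proves \eqref{eq:span}. Similarly, \eqref{eq:first} and \eqref{eq:second} bound the left side of \eqref{eq:Amoment} from above by $3\lambda\sum_ja_j^2\Psi(\bw_j)+O_Q(\lambda^2)$, where
\[
\Psi(w)=\sum_{l\le k}u_l(w)^2\big(1+(v_l^\top w)^2\big)-2\norm{\Pi w}^2-\norm{\Pi^\perp w}^2 .
\]
Consequently, $-\sum_ja_j^2\Psi(\bw_j)\le O_Q(\lambda^{1/4})$.

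For a unit vector $w$, put $\rho=\max_{l\le k}|v_l^\top w|$. By \eqref{eq:coords} and $\kappa\ge1$,
\[
\Psi(w)\le\big(\kappa(1+\rho^2)-1\big)\norm{\Pi w}^2-1\le\kappa(1+\rho^2)-2\le2(\kappa-1)-(1-\rho^2).
\]
This proves \eqref{eq:special}.
\end{proof}

\begin{remark}
The operator $\cA$ generates independent geometric Brownian motions in the teacher coordinates, under which each $u_l^3$ is a martingale. It therefore preserves the teacher's tensor. For an orthonormal teacher it decreases $\norm w^3$ in expectation, except on the teacher's axes. The operator is used only in the proof.
\end{remark}

\section{Convergence of the STE recursion to stable fits}
We begin with a general fact about noisy gradient descent. Here $\E_t$ is conditional expectation given the history up to $\theta_t$, and $c,C$ are positive absolute constants that may change between occurrences.

\begin{lemma}[Descent and second-order stationarity]\label{lem:sgd}
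Let $P\ge2$, and let $F$ be a $C^3$ function on a Euclidean space such that $F$ and its first three derivatives are bounded in norm by $P$. Suppose that $\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+N_t)$ for all $t\ge0$, where
\[
\E_tN_t=0,\qquad\E_tN_tN_t^\top\succeq I,\qquad\E_t\norm{N_t}^4\le P^4 .
\]
If $n\ge P^C$ and $\eta=n^{-4/7}$, then each of the following holds with probability at least $1-1/P$.
\begin{enumerate}
\item[(a)] For all $0\le s\le t\le n$,
\[
F(\theta_t)+\eta\sum_{i=s}^{t-1}\norm{\nabla F(\theta_i)}^2\le F(\theta_s)+\frac1P,
\qquad\eta\Big\lVert\sum_{i=s}^{t-1}N_i\Big\rVert\le\frac1P .
\]
\item[(b)] For an independent uniform $\hat t\in\{0,\ldots,n-1\}$, we have $\norm{\nabla F(\theta_{\hat t})}\le1/P$ and $\nabla^2F(\theta_{\hat t})\succeq-I/P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Taylor's formula gives
\begin{equation}\label{eq:descent}
F(\theta_{t+1})\le F(\theta_t)-\eta\norm{\nabla F(\theta_t)}^2-\eta\ip{\nabla F(\theta_t)}{N_t}+P\eta^2\big(P^2+\norm{N_t}^2\big).
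\end{equation}
By Doob's inequality, the largest partial sums of $\eta\ip{\nabla F(\theta_t)}{N_t}$ and of $\eta N_t$ up to time $n$ have $L^2$ norm at most $2P^2\eta\sqrt n=2P^2\eta^{1/8}$. The last terms in \eqref{eq:descent} have total expectation at most $2P^3\eta^2n=2P^3\eta^{1/4}$. Markov's inequality proves (a).

Taking expectations in \eqref{eq:descent} and summing up to time $2n$ gives
\begin{equation}\label{eq:avggrad}
\frac1n\sum_{t<2n}\E\norm{\nabla F(\theta_t)}^2\le3P\eta^{3/4}.
\end{equation}
The gradient bound in (b) therefore fails with probability at most $1/(2P)$.

Let $\ell=\lceil(P/\eta)\log(1/\eta)\rceil\le n$, and let $A_s$ be the event that $\max_{i\le\ell}\norm{\theta_{s+i}-\theta_s}>\eta^{1/3}$. Cauchy--Schwarz, \eqref{eq:avggrad} and Doob's inequality give
\begin{equation}\label{eq:rarely}
\frac1n\sum_{s<n}\Pr(A_s)\le\eta^{-2/3}\big(6P\eta^{2}\ell^2\eta^{3/4}+8P^2\eta^2\ell\big)\le P^C\eta^{1/12}\log^2(1/\eta).
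\end{equation}

Condition on the history up to time $s$. Suppose that $\nabla^2F(\theta_s)$ has a unit eigenvector $\zeta$ with eigenvalue $-\omega$, where $1/P\le\omega\le P$. Put $q=1+\eta\omega$ and $\Delta_i=\ip\zeta{\theta_{s+i}-\theta_s}$. Outside $A_s$, for $i<\ell$,
\[
\big|\Delta_{i+1}-q\Delta_i+\eta\ip\zeta{\nabla F(\theta_s)+N_{s+i}}\big|\le\eta P\eta^{2/3}.
\]
Multiply by $q^{-i-1}$ and sum. Since $q^{-\ell}\le\eta^{1/2}$, the variable
\[
Z=\eta\sum_{i<\ell}q^{-i-1}\ip\zeta{\nabla F(\theta_s)+N_{s+i}}
\]
satisfies $|Z|\le q^{-\ell}\eta^{1/3}+P\eta^{2/3}/\omega\le2P^2\eta^{2/3}$ outside $A_s$.

On the other hand, $Z$ is a constant plus a martingale sum $Y$. Put $\sigma^2=\eta^2\sum_{i<\ell}q^{-2i-2}\ge\eta/(6P)$. Then $\E_sY^2\ge\sigma^2$, while the inequalities of Burkholder and Minkowski give $\E_sY^4\le CP^4\sigma^4$. Thus $\E_sZ^4\le CP^4(\E_sZ^2)^2$. By the Paley--Zygmund inequality, $Z^2\ge\eta/(12P)$ with conditional probability at least $c/P^4$. This value exceeds $4P^4\eta^{4/3}$, so $A_s$ has conditional probability at least $c/P^4$. Comparing with \eqref{eq:rarely} shows that the Hessian bound in (b) fails with probability at most $1/(2P)$.
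\end{proof}

\begin{theorem}[STE finds a stable fit]\label{thm:dynamics}
There is an absolute constant $C$ with the following property. Let $\delta\in(0,1)$, $\lambda\le Q^{-2}$, $\tau\le\lambda^2$, $m\ge(M/(\lambda\delta))^C$, $n\ge m^C$ and $\eta=n^{-4/7}$. Then the output of \eqref{eq:update} is a stable fit with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
\emph{Localization.}
Let $\Omega$ be the set where $\norm a\le m$ and $\frac12\le\norm{w_j}\le2$ for all $j$. Let $F$ be $J$ times a smooth cutoff that equals one on $\Omega$ and is supported where $\norm a<2m$ and $\frac14<\norm{w_j}<3$. Run the recursion of Lemma~\ref{lem:sgd} with
\[
N_t=\xi_t+\big(G(\theta_t;z_t)-\nabla L(\theta_t)\big)\mathbf 1_{\{\theta_t\in\Omega\}} .
\]
By Theorem~\ref{thm:latent}, the noise is centered, and this process agrees with \eqref{eq:update} until it leaves $\Omega$. Since $d,M\le m$, the hypotheses of the lemma hold with $P$ equal to a fixed power of $m$. We take $P\ge m^2$ and work on the event in (a). Every step then has length at most $\eta P+1/P\le1/8$.

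We have $J(\theta_0)\le M$. As long as the process stays in $\Omega$, (a) and \eqref{eq:coercive} give $\norm{a_t}^2\le4(M+1)/\lambda+1\le m^2/4$. The $w_j$-component of $G$ is orthogonal to $w_j$. Hence, inside $\Omega$,
\[
\norm{w_{j,t+1}}^2=\norm{w_{j,t}}^2-2\eta\ip{w_{j,t}}{\xi_{j,t}}+\norm{w_{j,t+1}-w_{j,t}}^2 ,
\]
where $\xi_{j,t}$ is the $w_j$-component of $\xi_t$. Up to time $n$ or the exit from $\Omega$, the largest partial sum of the martingale terms has $L^2$ norm at most $8\eta^{1/8}$. The squared increments have total expectation at most $4P^2\eta^{1/4}$. With probability at least $1-1/P$, all $\norm{w_{j,t}}^2$ therefore remain in $[3/4,5/4]$. A step of length $1/8$ cannot leave $\Omega$ from such a point. Thus the process stays in $\Omega$ and equals \eqref{eq:update}.

\emph{An output layer that fits the tensor.}
For a symmetric tensor $p$ and a uniform unit vector $w$, the Gaussian moment formula gives
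\[
\E\,p(w)^2=\frac{6\norm p^2+9\norm{\tr p}^2}{d(d+2)(d+4)}\ge\frac{\norm p^2}{d^3}.
\]
The self-adjoint map $p\mapsto\E[p(w)w^{\otimes3}]$ thus has an inverse of norm at most $d^3$. Choose $p$ with $\E[p(w)w^{\otimes3}]=\sum_l\alpha_lv_l^{\otimes3}$ and $\norm p\le d^3$. Put $a_j^\circ=p(w_{j,0})/\sqrt m$, and write $W_t$ for the hidden layer at time $t$. Then $\norm{a^\circ}\le d^3$ and $\E\norm{R(a^\circ,W_0)}^2\le d^6/m$. With probability at least $1-\delta/2$,
\[
\norm{R(a^\circ,W_0)}\le d^3\sqrt{2/(\delta m)} .
\]

\emph{Entering the sublevel set.}
Let $t_0=\lceil(M+2)/(\eta\lambda^2)\rceil$, so that $t_0\le n/P$. By (a) and $J\ge-1$, we have $\eta\sum_{i<t_0}\norm{\nabla J(\theta_i)}^2\le M+2$. Some $s<t_0$ therefore has $\norm{\nabla J(\theta_s)}\le\lambda$. By Cauchy--Schwarz and (a),
\[
\norm{\theta_s-\theta_0}\le\sqrt{\eta s(M+2)}+1\le4M/\lambda .
\]
This bound does not depend on $m$. Since $\norm{\bw_{j,s}^{\otimes3}-w_{j,0}^{\otimes3}}\le6\norm{w_{j,s}-w_{j,0}}$, it gives
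\[
\norm{R(a^\circ,W_s)}\le\frac{d^3}{\sqrt m}\Big(\sqrt{2/\delta}+\frac{24M}\lambda\Big).
\]
By the choice of $m$ and the bound $\Lambda\le M+1$, the two terms containing $R$ in \eqref{eq:J} sum to at most $\lambda$ at $(a^\circ,W_s)$. Strong convexity in $a$ gives $J(\theta_s)\le J(a^\circ,W_s)+\lambda$. Using (a) once more, for all $s\le t\le n$,
\[
J(\theta_t)\le2\lambda+\tau(d^6+1)+\tfrac12\lambda d^6+1/P\le\lambda d^6 .
\]

Finally, $\hat t\ge t_0$ with probability at least $1-1/P$. Part (b) supplies the derivative bounds in Definition~\ref{def:stable}, because $1/P\le\lambda^2/m$. The total failure probability is at most $\delta/2+4/P\le\delta$.
\end{proof}

\section{Excess risk and misclassification error}

\begin{theorem}[STE learns orthogonal committee machines]\label{thm:main}
There is an absolute constant $C$ with the following property. Suppose Assumptions~\ref{ass:data} and~\ref{ass:surrogate} hold, let $\varepsilon,\delta\in(0,1)$, and let
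\[
0<\lambda\le(\varepsilon/Q)^C,\qquad\tau\le\lambda^2,\qquad
m\ge\Big(\frac M{\lambda\delta}\Big)^C,\qquad n\ge m^C,\qquad\eta=n^{-4/7}.
\]
With probability at least $1-\delta$, the output $\theta$ of \eqref{eq:update} has the following properties.
\begin{enumerate}
\item[(i)] The student matches the teacher's tensor and span: $\norm R\le\varepsilon$ and $\sum_ja_j^2\norm{\Pi^\perp\bw_j}^2\le\varepsilon$.
\item[(ii)] The neurons satisfy $\sum_ja_j^2\big(1-\max_{l\le k}(v_l^\top\bw_j)^2\big)\le2(\kappa-1)\norm a^2+\varepsilon$.
\item[(iii)] If the teacher is orthonormal, then every $v_l$, $l\le k$, is within distance $\varepsilon$ of some $\pm\bw_j$, and
\begin{equation}\label{eq:risk}
\E\big(f_\theta(x)-y\big)^2-\E\big(f_\star(x)-y\big)^2=\norm{f_\theta-f_\star}_{L^2}^2\le\varepsilon .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:dynamics}, $\theta$ is a stable fit with probability at least $1-\delta$. Parts (i) and (ii) follow from \eqref{eq:sizes} and Theorem~\ref{thm:landscape}.

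Let $\kappa=1$. Let $\hat w_j$ be a point of $\{\pm v_1,\ldots,\pm v_k\}$ nearest to $\bw_j$, and put $r_j=\norm{\bw_j-\hat w_j}$. Then $r_j^2\le2(1-\max_{l\le k}(v_l^\top\bw_j)^2)$. By Cauchy--Schwarz and \eqref{eq:special},
\begin{equation}\label{eq:transport}
\sum_j|\mu_j|r_j\le\Big(\sum_ja_j^2r_j^2\Big)^{1/2}=O_Q(\lambda^{1/8}).
\end{equation}
Replacing each $\bw_j$ by $\hat w_j$ gives a network $\hat f(x)=\sum_l\hat\alpha_l\sign(v_l^\top x)$. Its tensor is $\sum_l\hat\alpha_lv_l^{\otimes3}$, because the sign and the cube are both odd. The functions $\sign(v_l^\top x)$ are orthonormal, as are the tensors $v_l^{\otimes3}$. Therefore
\begin{equation}\label{eq:coeffs}
\norm{\hat f-f_\star}_{L^2}=\norm{\hat\alpha-\alpha}\le\norm R+3\sum_j|\mu_j|r_j=O_Q(\lambda^{1/8}).
\end{equation}
For unit vectors $w,w'$ at angle $\vartheta$,
\[
\E\big(\sign(w^\top x)-\sign(w'^\top x)\big)^2=4\vartheta/\pi\le2\norm{w-w'} .
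\]
Consequently,
\[
\norm{f_\theta-\hat f}_{L^2}^2\le\Big(\sum_j|\mu_j|\sqrt{2r_j}\Big)^2\le2\norm a\sum_j|\mu_j|r_j=O_Q(\lambda^{1/8}).
\]
Together with \eqref{eq:coeffs}, this proves \eqref{eq:risk}.

By \eqref{eq:coeffs}, the neurons with $\hat w_j=\pm v_l$ have total weight $\sum|\mu_j|\ge\alpha_l/2$. By \eqref{eq:transport}, one of them has $r_j=O_Q(\lambda^{1/8})\le\varepsilon$.
\end{proof}

\begin{corollary}[Polynomial-time learning with standard surrogates]\label{cor:standard}
Fix $\phi_0$ as in Proposition~\ref{prop:surrogate}. Given $d$, $\alpha_0$, $\varepsilon$ and $\delta$, one can choose $s,m,n,1/\lambda$ and $1/\eta$ polynomial in $d/(\alpha_0\varepsilon\delta)$ so that the following holds. For every $k\le d$ and every orthonormal teacher in Assumption~\ref{ass:data} with $\min_l\alpha_l\ge\alpha_0$, the output satisfies \eqref{eq:risk} with probability at least $1-\delta$. If $y\in\{-1,+1\}$, the classifier $\sign(f_\theta)$, with ties broken arbitrarily, then has misclassification error at most the Bayes error plus $\sqrt\varepsilon$. For the clipped parabola, $s=O\big(\sqrt{\log(d/(\alpha_0\varepsilon))}\big)$ suffices.
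\end{corollary}

\begin{proof}
Take $\lambda=(\alpha_0\varepsilon/d)^C$, and use Proposition~\ref{prop:surrogate} to choose $s$ with $\tau\le\lambda^2$. Then apply Theorem~\ref{thm:main}. The excess misclassification error is the expectation of $|f_\star|$ over the set where the classifier disagrees with $\sign(f_\star)$. On this set $|f_\star|\le|f_\theta-f_\star|$, so the excess error is at most $\norm{f_\theta-f_\star}_{L^2}$.
\end{proof}

\begin{remark}[Other teachers]
Since $g_\theta$ is odd, adding a constant to $\E[y\mid x]$ does not change $L$. The proof therefore also recovers teachers with $\{0,1\}$-valued activations up to this constant, including those of \cite{jeong2026,yin2019}. For $k\le cd$ independent uniform directions, with $c$ a small constant, standard singular-value bounds give $\kappa=1+O(\sqrt c)$ with high probability. Part (ii) then shows that the $a_j^2$-weighted mean squared overlap with the nearest teacher unit is at least $1-O(\sqrt c)-\varepsilon/\norm a^2$. We do not prove a vanishing risk bound for these teachers.
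\end{remark}

\begin{remark}[Scope]\label{rem:scope}
The exponents are large and have not been optimized, and we do not claim to match the efficiency of tensor methods. The proof uses Gaussian inputs, weight normalization, injected noise, and the surrogate gradient for the output layer. The surrogate must be wide and curved at the origin. Surrogates of constant width and the clipped identity are covered by Theorem~\ref{thm:latent}, but not by Corollary~\ref{cor:standard}.
\end{remark}

\appendix
\section{Linear surrogates and kernel methods fail}\label{app:lower}

\begin{proposition}[Identity and ReLU STE]\label{prop:identity}
Let $d\ge3$, and let $\Phi(r)=r$ or $\Phi(r)=r_+$. There are two orthonormal teachers with $k=2$ whose expected updates $\E_zG(\theta;z)$ agree at every $\theta$. Hence, for any width, step size, stopping time and teacher-independent initialization, the population version of \eqref{eq:update} has expected excess risk at least $1/12$ on one of them.
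\end{proposition}

\begin{proof}
For the identity, $\nabla g_\theta$ is linear in $x$. For ReLU it is a linear function plus an even function, and even functions are orthogonal to $f_\star$. In both cases the expected update depends on the teacher only through $\E[yx]=\sqrt{2/\pi}\sum_l\alpha_lv_l$.

Take $\alpha_1=\alpha_2=1/2$. Give the first teacher the directions $(e_1\pm e_2)/\sqrt2$ and the second the directions $(e_1\pm e_3)/\sqrt2$, where the $e_i$ are standard basis vectors. The vectors $\E[yx]$ agree. Each teacher has squared $L^2$ norm $1/2$, and their inner product is $\frac2\pi\arcsin\frac12=\frac13$. Their squared distance is thus $1/3$, so the two excess risks of any predictor sum to at least $1/6$.
\end{proof}

The next bound is a standard dimension argument; compare \cite{kamath2020}.

\begin{proposition}[Kernel methods]\label{prop:kernel}
Let $v$ be a uniform unit vector and $f_v(x)=\sign(v^\top x)$. There is $c>0$ such that, for every integer $b\ge1$ and all sufficiently large $d$, every subspace $\mathcal H\subset L^2$ of dimension $N\le d^b$ satisfies
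\[
\E_v\inf_{f\in\mathcal H}\norm{f-f_v}_{L^2}^2\ge c/\sqrt b .
\]
\end{proposition}

\begin{proof}
The mean squared norm of the projection of $f_v$ onto $\mathcal H$ is at most the sum of the $N$ largest eigenvalues of the kernel
\[
\ip{f_v}{f_{v'}}=\frac2\pi\arcsin(v^\top v')=\sum_i\gamma_i(v^\top v')^i .
\]
Here $\gamma_i\ge0$, $\sum_i\gamma_i=1$, and $t:=\sum_{i>2b}\gamma_i\ge2c/\sqrt b$. The terms with $i\le2b$ form a positive operator of trace $1-t$. The remaining terms have operator norm at most $(\E|v^\top v'|^{4b+2})^{1/2}=O_b(d^{-b-1/2})$. The sum of the $N$ largest eigenvalues is therefore at most $1-t+O_b(d^{-1/2})$.
\end{proof}

A method with a fixed kernel and $N$ examples outputs a function in a space of dimension at most $N$ that does not depend on the labels. No such method reaches excess risk $\varepsilon$ with a number of examples polynomial in $d$ and $1/\varepsilon$, even for $k=1$.

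\end{document}
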